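# Rationed Treatments and Permanent Learning Effects in Natural Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Levine show that when treatment is a success or a failure, natural experiments pick up a learning effect, which in their baseline model is positive and transient. We ask what happens when the number of successes is fixed and the cutoff adjusts to fill the quota. We repeat their linear-quadratic model with myopic agents who share a two-point prior, do not see the cutoff, and have constant costs after the first treatment. Suppose the treatment has no effect on preferences and costs have a log-concave density. Then the regression discontinuity estimand vanishes at long lags in both states if and only if the ablest agent's cost advantage is at most an explicit threshold. Above the threshold, a positive mass of agents never learn, and the estimand has a positive limit in at least one state. It can be negative at first and positive in the limit. We compute the limit when incentives are weak. Difference-in-differences, in contrast, is unbiased at every lag on average over the prior.

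## 1. Introduction

An agent who wins a scholarship or misses a promotion learns something about whether effort pays. Fudenberg and Levine [5] point out that regression discontinuity and difference-in-differences add this *learning effect* to the *preference effect* of the treatment. Their baseline model suggests two ways to live with the problem. The learning effect is positive, so the estimate bounds the preference effect from above. It also fades as agents gain experience, so unless effort is an investment, one can measure outcomes after a long lag.

That model has a fixed standard for success. Many treatments are instead in fixed supply, and then the standard depends on the very thing the agents are trying to learn. If effort is effective, rivals score higher, and as they discover this they also work harder. This paper asks whether the learning effect is still positive and transient when a fixed share of agents succeeds each period and the cutoff is not announced. We keep the linear-quadratic payoffs, myopia and two states of [5]. We assume a common prior, and that costs do not change after the first treatment.

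Neither property survives in general. Under a quota there is a level of effort, the *pivot*, at which success is equally likely in the two states. Success encourages agents above the pivot and discourages those below it. With symmetrically distributed costs, the immediate bias of regression discontinuity is negative whenever fewer than half of the agents succeed.

Our main result, Theorem 4, concerns long lags. Suppose there is no preference effect and costs have a log-concave density. The regression discontinuity estimand tends to zero in both states exactly when the gap between the mean and the lowest cost of effort is at most the smaller of the two possible marginal effects of effort on the chance of success. Otherwise there is a band of agents whose effort may converge to the pivot, and a single near miss affects their expected effort forever. The estimand then has a positive limit in at least one state, although nobody invests and nobody's preferences have changed.

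When incentives are weak we can say how much persists. Averaged across the band, the permanent effect is one half of the immediate effect, for every prior and in either state. For some agents it exceeds the immediate effect.

Fudenberg and Levine [5, Section 5.4] observe that a prior in which the slope and intercept of the success probability are negatively correlated can reverse the learning effect at low effort. They take that correlation as given and consider one round of updating. Here it comes from market clearing and changes over time. Hennessy [7] studies how learning about a policy process alters responses to policy shocks, and Imai et al. [9] study incentive effects of thresholds that regression discontinuity misses.

It is well known that a Bayesian can settle on an uninformative action. The idea, and the argument that beliefs cannot jump over the corresponding point, go back to McLennan [14]; see also Harrison et al. [6], Loertscher and McLennan [13], and, for social learning, Smith and Sørensen [16]. Piketty [15] and Breen and García-Peñalosa [3] study incomplete learning about returns to effort or education, and Krähmer [11] studies it for relative ability in contests. Kaji et al. [10] have recently shown that it is generic for a single agent who learns a linear regression under a smooth decision rule. In the single-agent models, each state specifies a fixed relation between actions and outcomes. In ours the uninformative action moves as the population learns, and can overtake an agent. Our contribution is to determine when this process leaves anyone uninformed, and to sign and measure the long-run causal effect of one signal.

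Section 2 describes the model and the limits of beliefs. Section 3 computes the estimands at short and long lags. Section 4 relates the results to applications, and Section 5 discusses disclosure and the role of the assumptions.

## 2. Theoretical Framework

### *2.1. The Model*

A unit mass of agents $i$ compete in periods $t=1,2,\dots$. The state is $H$ or $L$, and the corresponding effectiveness of effort is $\gamma_H>\gamma_L\ge 0$. All agents begin with probability $p\in(0,1)$ on $H$.

In period $t$, agent $i$ chooses effort $e_{it}\in[0,1]$ and obtains the score $\gamma e_{it}+\omega_{it}$, where the shocks are i.i.d. with cdf $F$. She succeeds, $D_{it}=1$, if her score exceeds a cutoff $\chi_t$. The cutoff is set so that a share $Q$ of the agents succeed. As usual, we identify population averages with expectations given the state.

Agents know the model and their own costs, and observe only their own successes and failures. They myopically maximize the expectation of
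$$D_{it}+u(e_{it}-e_{it}^2/2)-c_{it}e_{it},$$
where $u>0$. The treatment under study is $D_{i1}$. Costs are $c_{i1}=c_i$, and $c_{it}=c_i+\mathcal C(D_{i1})$ for $t\ge2$.

**Assumption.** ***(Linear-Quadratic)***

**a.** $F(\omega)=1-Q+f\omega$ for $|\omega|\le\gamma_H$, where $0<f\gamma_H<\min\{Q,1-Q\}$.

**b.** The cost $c_i$ is independent of the state and the shocks. It has mean $\bar c$ and a continuous density on $[c_{\min},c_{\max}]$ that is positive in the interior.

**c.** Every possible value of $c_{it}$ lies in $(f\gamma_H,\,f\gamma_L+u)$.

If mean effort is $\bar e_t(\gamma)$, the cutoff that fills the quota is $\chi_t=\gamma\bar e_t(\gamma)$. Effort $e$ then succeeds with probability $Q+f\gamma(e-\bar e_t(\gamma))$, which is bounded away from 0 and 1. An agent with belief $p_{it}$ therefore chooses the interior effort
$$e_{it}=1+\frac{f\gamma_L-c_{it}}{u}+\Gamma p_{it},\qquad \Gamma\equiv\frac{f\Delta}{u},\qquad \Delta\equiv\gamma_H-\gamma_L. \tag{1}$$
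This is the same rule as under a fixed cutoff, so rationing matters only through inference. Beliefs determine efforts, efforts determine the cutoffs, and Bayes' rule determines the next beliefs. Hence there is a unique equilibrium path. The preference effect is $PE\equiv(\mathcal C(0)-\mathcal C(1))/u$.

Because of the quota, the mean cost $\bar c_t$ is the same in both states. Define
$$r\equiv\frac{\gamma_L}{\Delta},\qquad k\equiv f\Delta\Gamma,\qquad b_{it}\equiv\frac{\bar c_t-c_{it}}{f\Delta}.$$
We call the normalized cost advantage $b_{it}$ the agent's *type*. The initial type has mean zero, density $g$ and cdf $G$ on $[b_{\min},b_{\max}]$. From period 2 on, the type is constant and equals $b_{i1}+(D_{i1}-Q)PE/\Gamma$.

### *2.2. Learning and the Pivot*

Let $m_t^H$ and $m_t^L$ be the mean beliefs in the two states. By (1), an agent with type $b$ and belief $\mu$ succeeds with probability
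$$q^H=Q+k(1+r)(b+\mu-m^H_t)\quad\text{or}\quad q^L=Q+kr(b+\mu-m^L_t). \tag{2}$$
Thus $q^H-q^L=k(\mu-\pi_t)$, where
$$\pi_t=\pi_t(b)\equiv w_t-b,\qquad w_t\equiv(1+r)m_t^H-r\,m_t^L .$$
We call $\pi_t(b)$ the *pivot belief* of type $b$. It need not lie in $[0,1]$. Writing $q=\mu q^H+(1-\mu)q^L$, the posterior $\mu^D$ after outcome $D$ satisfies
$$\mu^D-\mu=k\,\mu(1-\mu)(\mu-\pi_t)\,\frac{D-q}{q(1-q)}. \tag{3}$$

If $X$ is a posterior probability of $H$ formed from the prior $\mu\in(0,1)$, then $\mathbb E[\mathbf 1_H(1-X)]=\mathbb E[X(1-X)]=\mathbb E[\mathbf 1_LX]$. Therefore
$$\mathbb E[X\mid H]=1-\frac{\mathbb E[X(1-X)]}{\mu},\qquad \mathbb E[X\mid L]=\frac{\mathbb E[X(1-X)]}{1-\mu}. \tag{4}$$

Let $\rho_t\equiv\mathbb E[p_{it}(1-p_{it})]/(p(1-p))$, with the expectation taken over agents and states. This is the share of the initial uncertainty that remains unresolved.

**Theorem 1.**

1. *$w_t=1+r-(1+r-p)\rho_t$. The sequence $\rho_t$ is nonincreasing with limit $\rho<1$, so $w_t$ is nondecreasing from $w_1=p$ to a limit $w\in(p,1+r]$.*
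2. *If $\mu\in(0,1)$ and $\mu\ne\pi_t$, success moves the belief away from $\pi_t$, and failure moves it toward $\pi_t$ without reaching it.*

Together these say that an agent of constant type who is at or below her pivot belief stays at or below it. An agent above it cannot jump over it, but can be overtaken.

*Proof.* By (4), $m_t^H=1-(1-p)\rho_t$ and $m_t^L=p\rho_t$, which gives the formula. Beliefs are a martingale, so $\rho_t$ is nonincreasing. In period 1, $p-\pi_1(b)=b$ is almost surely nonzero, so $\rho_2<\rho_1=1$.

By (3), success multiplies $\mu-\pi_t$ by $1+k\mu(1-\mu)/q$, and failure multiplies it by $1-k\mu(1-\mu)/(1-q)$. It remains to show that the second factor is positive. As a function of $\mu$, $q^H$ has slope $k(1+r)\geq k$ and is less than 1 at $\mu=1$. Hence $1-q\ge\mu(1-q^H)>k\mu(1-\mu)$. □

### *2.3. Long-Run Beliefs*

Let $\pi=\pi(b)\equiv w-b$. The *band* $B\equiv(w-1,w)$ consists of the types with $0<\pi<1$.

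Consider an agent who enters period 2 with type $b$ and an arbitrary belief $\mu$, and who faces the equilibrium cutoffs. Let $\mathbb E_\mu$ denote her expectation. Her beliefs $p_t$ form a bounded martingale, so they have a limit $p_\infty$. Define
$$R_b(\mu)\equiv\mathbb E_\mu[p_\infty(1-p_\infty)],\qquad K_b(\mu)\equiv\mathbb E_\mu[(p_\infty-\pi)^+].$$

**Theorem 2.** *If $b\notin B$, the agent almost surely learns the state, and $R_b=0$. If $b\in B$, then:*

1. *Almost surely $p_\infty\in\{0,\pi,1\}$, and $R_b(\mu)=(1-\pi)\mu-K_b(\mu)$.*
2. *$K_b$ is convex. It vanishes for $\mu\le\pi_2(b)$, and for all sufficiently small $\mu$.*
3. *For every $\mu\in(0,1)$, the event $p_\infty=\pi$ has positive probability in each state.*

An agent whose belief tends to $\pi$ has two explanations for her record. Effort may matter a great deal, with rivals who have found this out and work hard. Or it may matter little, with rivals who have eased off. At her limiting effort the two explanations predict the same success rate.

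Result (2) is what will let us sign long-run treatment effects. The proof propagates convexity backward in time, a device familiar from option pricing (Bergman et al. [2]). It applies here to functions whose kinks lie above the pivot, and that is enough because the pivot only rises.

*Proof.* By (3), $|p_{t+1}-p_t|\ge k\,p_t(1-p_t)|p_t-\pi_t|$ after either outcome. Convergence therefore forces $p_\infty(1-p_\infty)(p_\infty-\pi)=0$. Since $p_\infty$ is the posterior given the entire history, a limit of 0 or 1 is almost surely correct. This proves the claim for $b\notin B$. It also proves result (1), because $x(1-x)=(1-\pi)x-(x-\pi)^+$ on $\{0,\pi,1\}$.

For result (2), let $a_t=\max\{\pi_t,0\}$. Let $\Phi_t$ be the cone of continuous, nonnegative, convex functions on $[0,1]$ that vanish on $[0,a_t]$. By Theorem 1, $\Phi_{t+1}\subseteq\Phi_t$. Define the period-$t$ transition operator
$$A_t\varphi(\mu)=q\,\varphi(\mu^1)+(1-q)\,\varphi(\mu^0).$$
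We claim that $A_t\Phi_t\subseteq\Phi_t$.

Every member of $\Phi_t$ is a uniform limit of nonnegative combinations of the functions $\varphi(\mu)=(\mu-x)^+$ with $x\in[a_t,1]$, so it suffices to consider these. For such a function $A_t\varphi=S^++(\mu-x-S)^+$, where
$$S(\mu)\equiv q(\mu^1-x)=(1-x)\mu q^H-x(1-\mu)q^L .$$
Suppose the second positive part is nonzero, so that $\mu^0>x\ge\pi_t$. Theorem 1 then gives $\mu>\pi_t$ and $\mu^1\ge\mu^0>x$, so $S>0$. It follows that
$$A_t\varphi(\mu)=\max\{0,\ S(\mu),\ \mu-x\}.$$
By equation (2), $S''=2k[(1-x)(1+r)+xr]\ge0$, so $A_t\varphi$ is convex. If $\mu\le a_t$, both posteriors are at most $a_t$, so $A_t\varphi(\mu)=0$. This proves the claim.

The function $(\cdot-\pi)^+$ belongs to every $\Phi_t$. Hence $\mathbb E_\mu(p_t-\pi)^+=A_2\cdots A_{t-1}(\cdot-\pi)^+(\mu)$ defines a member of $\Phi_2$. Its pointwise limit $K_b$ is convex and vanishes on $[0,a_2]$. Now choose $t\ge2$ with $\pi_t>0$. Likelihood ratios are bounded, so for small $\mu$ every history has $p_t\le\pi_t$. Then $p_\infty\le\pi$ and $K_b(\mu)=0$.

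Finally, $R_b$ is concave, is positive for small $\mu>0$, and vanishes at 1. So it is positive on $(0,1)$, and $p_\infty=\pi$ has positive probability. Conditional on this event the states have probabilities $\pi$ and $1-\pi$, which gives result (3). □

With a fixed cutoff, $q^H-q^L=f\Delta e_{it}$ is bounded away from zero. The first step of the proof then shows that everyone learns, so the learning effect is transient, as argued in [5].

## 3. The Econometrician's Problem

The econometrician observes effort with independent mean-zero error. Let $LATE_t$ be the jump in mean period-$t$ effort at the period-1 cutoff. Let $DIDE_t$ be the mean of $e_{it}-e_{i1}$ among the treated less its mean among the untreated. These are the regression discontinuity and difference-in-differences estimands. We indicate the true state in parentheses.

Every agent's score has density $f$ near the cutoff, so initial types have density $g$ on both sides of it. Let $p^j=p^j(b)$ and $b^j=b+(j-Q)PE/\Gamma$ be the period-2 belief and type of initial type $b$ after $D_{i1}=j$. Her *immediate learning effect* is $LE(b)\equiv\Gamma(p^1-p^0)$, and in both states $LATE_2=PE+\mathbb E[LE(b)]$.

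By (1), (4) and bounded convergence, $LATE_t$ has the limits
$$\begin{aligned}LATE_\infty(H)&=PE+\Gamma\,\mathbb E\left[\frac{R_{b^0}(p^0)}{p^0}-\frac{R_{b^1}(p^1)}{p^1}\right],\\ LATE_\infty(L)&=PE+\Gamma\,\mathbb E\left[\frac{R_{b^1}(p^1)}{1-p^1}-\frac{R_{b^0}(p^0)}{1-p^0}\right].\end{aligned} \tag{5}$$
We write $LE_\infty(b,H)$ and $LE_\infty(b,L)$ for $\Gamma$ times the respective brackets. These are the *permanent learning effects* of initial type $b$.

### *3.1. Short Lags*

Let $\hat\gamma\equiv p\gamma_H+(1-p)\gamma_L$.

**Theorem 3.**

1. *$LE(b)$ has the sign of $b$. If $g$ is symmetric, $LATE_2-PE$ has the sign of $Q-1/2$.*
2. *When the true effectiveness is $\gamma$,*
$$DIDE_2-PE=(1-\gamma/\hat\gamma)\,(LATE_2-PE).$$
3. *For every $t\ge2$, $\;p\,DIDE_t(H)+(1-p)\,DIDE_t(L)=PE$.*

So under a quota a negative estimate need not indicate a negative preference effect. Results (2) and (3) show that the two methods behave quite differently. The winners as a group cannot be systematically encouraged, because there are equally many of them in both states. That constraint does not apply to the narrow winners.

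*Proof.* In period 1, $q=Q+s$ with $s=f\hat\gamma\Gamma b$. By (3),
$$LE(b)=\frac{\Gamma p(1-p)\,kb}{q(1-q)}. \tag{6}$$
This is a positive constant times $s/(q(1-q))=(1-Q)/(1-q)-Q/q$. Averaging the last expression over $s$ and $-s$ gives
$$\frac{s^2}{(1-Q)^2-s^2}-\frac{s^2}{Q^2-s^2},$$
which for $s\neq0$ has the sign of $Q-1/2$.

For result (2), note that $\Gamma(p_{i2}-p)=LE(b)(D_{i1}-q)$, so
$$Q(1-Q)(DIDE_2-PE)=\mathbb E\big[LE(b)(D_{i1}-q)(D_{i1}-Q)\mid\gamma\big].$$
Put $\theta=\gamma/\hat\gamma$. The true success probability is $Q+\theta s$, and so
$$\mathbb E[(D_{i1}-q)(D_{i1}-Q)\mid b,\gamma]=\theta q(1-q)+(1-\theta)Q(1-Q).$$
The first term contributes nothing, by (6) and $\mathbb Eb=0$.

For result (3), the quota makes $D_{i1}$ independent of the state. The prior average of the state-by-state means of $p_{it}$ given $D_{i1}=j$ is therefore $\mathbb E[p_{it}\mid D_{i1}=j]=\Pr(H\mid D_{i1}=j)=p$, for both $j$. □

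### *3.2. Long Lags*

We now ask whether learning alone can produce a permanent discontinuity.

**Theorem 4.** *Suppose $PE=0$.*

1. *If $g$ is log-concave and $\bar c-c_{\min}\le f\gamma_L$, then almost every agent learns the state, and $LATE_\infty(H)=LATE_\infty(L)=0$.*
2. *If $\bar c-c_{\min}>f\gamma_L$, then in each state a positive mass of agents never learn. Moreover $LATE_\infty(H)\ge0$, and if $LATE_\infty(H)=0$ then $LATE_\infty(L)>0$.*
3. *If $\bar c-c_{\min}\ge f\gamma_H$, then $LATE_\infty(H)>0$.*

The threshold does not depend on the prior or on the size of the quota. If agents think that effort might be useless, so that $\gamma_L=0$, case (2) always applies. In case (3), with $g$ symmetric and $Q<1/2$, Theorem 3 gives
$$LATE_2(H)<0<LATE_\infty(H).$$
A treatment that does nothing to preferences then appears to lower effort at first and to raise it permanently.

To see where the threshold comes from, note that complete learning would put the band at $(r,1+r)$. The condition $\bar c-c_{\min}\le f\gamma_L$ is $b_{\max}\le r$, which says that this band would be unoccupied. That observation does not by itself prove result (1). Incomplete learning lowers $w$ and pulls the band into the population, so it might sustain itself. Log-concavity rules this out.

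*Proof.* Types are constant because $PE=0$. Let $y\equiv w-1$ be the lower end of the band, so that $1-\pi(b)=b-y$. By Theorem 1,
$$y=r(1-\rho)-(1-p)\rho\le r .$$

*Step 1: a bound on the position of the band.* Theorem 2 gives $p_\infty(1-p_\infty)\le(b-y)^+p_\infty$, and $\mathbb E[p_\infty\mid b]=p$. Hence $(1-p)\rho\le\mathbb E(b-y)^+$. In addition, $\mathbb E[p_\infty(1-p_\infty)\mid b]$ is at most $p(1-p)$ and is zero for $b\le y$, so $\rho\le1-G(y)$. Since $\mathbb Eb=0$,
$$\mathbb E(y-b)^+=y+\mathbb E(b-y)^+\ \ge\ r(1-\rho)\ \ge\ r\,G(y). \tag{7}$$
Because $\rho<1$, this implies $y>b_{\min}$ whenever $r>0$.

*Step 2: proof of (1).* Here $0<b_{\max}\le r$. Let $I(x)=\mathbb E(x-b)^+=\int_{b_{\min}}^xG$. The cdf of a log-concave density is log-concave (Bagnoli and Bergstrom [1]). So for interior $x$ and $\lambda=g(x)/G(x)$, we have $G(x')\le G(x)e^{\lambda(x'-x)}$. Integrating over $x'\in[b_{\min},x]$ gives $I(x)<G(x)/\lambda$. Therefore $(I/G)'=1-gI/G^2>0$.

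If $y<b_{\max}$, it follows that
$$I(y)/G(y)<I(b_{\max})=b_{\max}\le r,$$
contradicting (7). Thus $y\ge b_{\max}$, and no agent is in the band. Theorem 2 and (5) complete the proof.

*Step 3: state $H$.* From now on $b_{\max}>r\ge y$. Since also $w>0>b_{\min}$, the band has positive mass. By Theorem 2, a positive mass of agents never learn in each state.

For $b\in B$, Theorem 2 also gives
$$LE_\infty(b,H)=\Gamma\left[\frac{K_b(p^1)}{p^1}-\frac{K_b(p^0)}{p^0}\right].$$
If $b\le0$, then $p\le\pi_1(b)$. Both posteriors are at most $\pi_1\le\pi_2$, so both terms vanish.

If $b>0$, then $p^0<p<p^1$. Choose $\varepsilon\in(0,p^0)$ with $K_b(\varepsilon)=0$. By convexity,
$$K_b(p^0)\le\frac{p^0-\varepsilon}{p^1-\varepsilon}\,K_b(p^1)\le\frac{p^0}{p^1}\,K_b(p^1),$$
and the second inequality is strict unless $K_b(p^1)=0$.

Hence $LATE_\infty(H)\ge0$. Equality requires $K_b(p^0)=K_b(p^1)=0$ for almost every agent in the band.

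A type $b\in(w-p,w)$ is positive and has $0<\pi<p<p^1$. For such a type, Jensen's inequality gives $K_b(p^1)\ge p^1-\pi>0$. Equality therefore also requires $b_{\max}\le w-p<1+r$. This proves (3), whose hypothesis is $b_{\max}\ge1+r$.

*Step 4: state $L$.* Suppose $LATE_\infty(H)=0$. By Step 3, every agent with $b>y$ is in the band, and $R_b(p^j)=(b-y)^+p^j$ for almost every agent. In period 1, $q^L=Q+krb$ and $q^H-q^L=kb$, so
$$\frac{p^1}{1-p^1}-\frac{p^0}{1-p^0}=\frac p{1-p}\left[\frac{q^H}{q^L}-\frac{1-q^H}{1-q^L}\right]=\frac p{1-p}\cdot\frac{kb}{q^L(1-q^L)} .$$
Substituting in (5),
$$LATE_\infty(L)=\frac{\Gamma kp}{1-p}\,\mathbb E[b\,h(b)],\qquad h(b)\equiv\frac{(b-y)^+}{(Q+krb)(1-Q-krb)}.$$

On the support of $g$, the function $h$ is zero for $b\le y$ and strictly increasing for $b>y$. This is immediate if $r=0$. If $r>0$, then $b_{\min}<y<b_{\max}$, so $Q+kry>0$. Both $(b-y)/(Q+krb)$ and $1/(1-Q-krb)$ are then increasing.

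Since $b_{\max}>\max\{y,0\}$, we conclude that $\mathbb E[b\,h(b)]=\mathbb E[b\,(h(b)-h(0))]>0$. □

### *3.3. The Size of the Permanent Effect*

We can evaluate (5) when the prize is small relative to the other motives for effort. By *weak incentives* we mean the limit $u\to\infty$ with $F$, $Q$, $p$, $\gamma_H$ and $\gamma_L$ fixed. We also fix the distribution of $c_i/u$ and the values $\mathcal C(j)/u$, with every $c_{it}/u$ in $(0,1)$. Then $\Gamma\to0$ and $PE$ is constant. The initial effort advantage $v\equiv\Gamma b_{i1}=(\bar c-c_i)/u$ has a fixed density $\psi$.

**Theorem 5.** *Consider weak incentives.*

1. *Suppose $PE=0$. For $b=1+r-x$ with $x\in(0,1)$ and $x\ne p$,*
$$\frac{LE_\infty(b,H)}{LE(b)}\to\frac{x}{p^2}\,\mathbf 1\{x<p\},\qquad \frac{LE_\infty(b,L)}{LE(b)}\to\frac{1-x}{(1-p)^2}\,\mathbf 1\{x>p\}.$$
*Moreover, with $M=f\Delta\,\psi(0)\,p(1-p)/(Q(1-Q))$,*
$$\frac{LATE_\infty(H)}{\Gamma^3}\to M\left(\frac{1+r}2-\frac p3\right),\qquad \frac{LATE_\infty(L)}{\Gamma^3}\to M\left(\frac r2+\frac{1-p}3\right).$$
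2. *Suppose $PE\ne0$, and that $v_j\equiv(Q-j)PE$ is interior to the support of $\psi$ for $j=0,1$. Let $\mu_j$ be the posterior after $D_{i1}=j$ of an agent with $v=v_j$. Then*
$$\frac{LATE_\infty(H)-PE}{\Gamma^2}\to\frac{\psi(v_0)(1-\mu_0)-\psi(v_1)(1-\mu_1)}2,$$
$$\frac{LATE_\infty(L)-PE}{\Gamma^2}\to\frac{\psi(v_1)\mu_1-\psi(v_0)\mu_0}2 .$$
*If $Q\ne1/2$, at least one of these limits is nonzero.*

Each limiting ratio in result (1) integrates to $1/2$ over $x\in(0,1)$. In this sense half of the learning effect in the band is permanent, whatever the prior and the state. The ratios have suprema $1/p$ and $1/(1-p)$, so for some types the effect grows with time. The aggregate effect is positive in both states, but it is small in this limit, because the band is thin and close to the mean. Result (2) shows that permanent bias is not special to $PE=0$.

*Proof.* We first show that the population learns before the agents in the band have moved. Let $\tau=2+\lceil1/\Gamma\rceil$.

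Fix $\eta>0$ and consider an agent whose period-2 type satisfies $|\Gamma b|\ge\eta$. Since $|p_t-w_t|\le1+r$, for small $\Gamma$ we have $k|p_t-\pi_t|\ge\alpha\equiv f\Delta\eta/2$ for all $t\geq2$. Let $V_t=\mathbb E_\mu[p_t(1-p_t)]$. By (3) and Jensen's inequality,
$$V_t-V_{t+1}=\mathbb E_\mu(p_{t+1}-p_t)^2\ge\alpha^2V_t^2 .$$
Summing gives $(\tau-2)\alpha^2V_\tau^2\le1/4$. The remaining agents have mass at most $4\eta\max\psi$. As $\eta$ is arbitrary, $\rho_\tau\to0$, and both $w_\tau$ and $w$ tend to $1+r$.

Now fix a period-2 type $b=1+r-x$. If $x\notin[0,1]$, then eventually $R_b=0$. If $x\in(0,1)$, both $\pi_\tau$ and $\pi$ tend to $x$. The increments (3) are $O(\Gamma)$, so $\mathbb E_\mu(p_\tau-\mu)^2=O(\tau\Gamma^2)\to0$.

By Theorem 1, $p_{t+1}-\pi_t$ has the sign of $p_t-\pi_t$, and $\pi_{t+1}\ge\pi_t$. Hence $(p_t-\pi_t)^+$ is a supermartingale, and
$$(\mu-\pi)^+\le K_b(\mu)\le\mathbb E_\mu(p_\tau-\pi_\tau)^+ .$$
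Both bounds tend to $(\mu-x)^+$. Consequently
$$R_b(\mu)\to R^*_x(\mu)\equiv\min\{(1-x)\mu,\ x(1-\mu)\}.$$
Each $R_b$ is concave with $0\le R_b(\mu)\le\mu(1-\mu)$, and so is 1-Lipschitz. The convergence is therefore uniform in $\mu$.

For result (1), we have $p^0<p<p^1$, and both posteriors tend to $p$. Since $x\ne p$, $R_x^*$ is affine near $p$. By concavity, the slope of $R_b$ between $p^0$ and $p^1$ eventually lies between its slopes over fixed nearby intervals on either side of $p$. It thus converges to $(R^*_x)'(p)$. By (5), the two ratios converge to the derivatives at $p$ of $-R_x^*(\mu)/\mu$ and $R_x^*(\mu)/(1-\mu)$, which are the stated expressions.

For the aggregate effects, note that $B\subset(-1,1+r)$, and that on this interval the ratios are uniformly bounded by the Lipschitz property. Also $g(b)=\Gamma\psi(\Gamma b)$. By (6), $LE(b)g(b)/\Gamma^3\to Mb$ uniformly on the interval. Dominated convergence gives the limits
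$$M\int_0^p\frac{(1+r-x)\,x}{p^2}\,dx\qquad\text{and}\qquad M\int_p^1\frac{(1+r-x)(1-x)}{(1-p)^2}\,dx,$$
which have the stated values.

For result (2), observe that as a function of $v$, the posterior $p^j$ is continuous and does not depend on $u$. In the term of (5) with index $j$, substitute $v=v_j+\Gamma b^j$. Dominated convergence and $\int_0^1R_x^*(\mu)\,dx=\mu(1-\mu)/2$ give the two limits.

If both limits vanish, then $\psi(v_0)=\psi(v_1)>0$ and $\mu_0=\mu_1$. By (3), the latter equality says
$$\frac{v_1}{Q+f\hat\gamma v_1}=\frac{-v_0}{1-Q-f\hat\gamma v_0}.$$
This reduces to $(1-Q)v_1+Qv_0=0$, that is, to $(2Q-1)PE=0$. □

## 4. Applications

The results add a question to those that Fudenberg and Levine [5] ask of an empirical study: was the standard fixed, or the number of successes?

Hoekstra [8] finds that narrow admission to a flagship university raises earnings about a decade later, in a setting where the admission rule was not published. Fudenberg and Levine reason that a direct learning effect would have faded by then, so that learning would have to work through investment in human capital. Theorem 4 shows that the length of the lag is not enough for this conclusion if the applicants go on competing for rationed rewards. We do not claim that this mechanism accounts for the size of Hoekstra's estimate.

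In the study of bombing by Dell and Querubin [4], the learning effect has the sign found in [5] if villagers believed that they faced a fixed standard. If they believed that a fixed number of strikes would be allocated by rank, Theorem 3 reverses the sign for villages whose effort was below average.

Close elections, as in Lee [12], are rationed, but candidates see their margin. Winning then carries no further information, and the argument of [5] that there is no discontinuity in beliefs continues to apply.

## 5. Discussion

### *5.1. Disclosure*

The first cutoff is $\gamma\bar e_1$, and $\bar e_1>0$ does not depend on the state. Publishing the cutoff therefore reveals the state and removes the learning effect at every lag.

Disclosing raw scores without the cutoff has a very different effect. Near either possible cutoff, a score has density $f$ in both states and is uninformative by itself. In state $H$, a narrow loser has failed with a score that would have succeeded in state $L$. She learns the state, while a narrow winner learns nothing. In state $L$ the roles are reversed. Thus
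$$LATE_2(H)-PE=-\Gamma(1-p),\qquad LATE_2(L)-PE=-\Gamma p .$$
This quantifies a caveat about uncertain thresholds in [5, footnote 20].

### *5.2. The Role of the Assumptions*

Exact permanence needs costs that eventually stop changing. If each period brought a nondegenerate i.i.d. cost shock, an agent's pivot belief would not converge, and the first step of the proof of Theorem 2 would give complete learning. The results are therefore most relevant when differences in cost are persistent.

We have also used myopia and the two-point prior. Forward-looking agents have a reason to move away from the pivot. Incomplete learning can survive both discounted experimentation [14] and continuous priors [10] in single-agent problems, but we have not proved this for our model. Nor have we determined the sign of $LATE_\infty(L)$ outside the cases covered by Theorems 4 and 5.

## 6. Conclusion

A fixed standard and a fixed quota can give agents identical marginal incentives and still teach them different things. Under a standard, the learning effect is positive and fades. Under a quota, it can have either sign. When costs are sufficiently dispersed it can also be permanent, because the learning of others makes some agents' own experience uninformative. A discontinuity that survives a long lag therefore need not reflect any change in preferences, technology or accumulated capital.
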